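# A SHORT CONVERGENCE PROOF FOR CURVILINEAR PATH TRUST REGION METHODS WITH NONMONOTONIC BACK TRACKING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained convergence analysis of Zhu's trust region algorithm, which combines the optimal path or the modified gradient path with nonmonotonic back tracking. The objective is assumed to be twice continuously differentiable and bounded below, with bounded Hessian on the initial level set, and the model matrices are assumed bounded. Then a subsequence of the gradients tends to zero. If the trial steps are also bounded by a multiple of the gradient norm, the whole gradient sequence tends to zero; the Dennis–Moré condition assumed in the original theorem is not needed. Two elementary inequalities replace the usual backward induction on limits and the usual argument with two subsequences. If in addition the Dennis–Moré condition holds and the iterates are bounded, they converge superlinearly, even without positive definite model matrices.

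*Key words:* Curvilinear paths, Trust region methods, Nonmonotonic line search, Global convergence, Superlinear convergence.

## 1. Introduction

A trust region method for the problem
$$\min_{x\in\mathbb R^n} f(x)$$
obtains its trial step from a quadratic model of $f$ on a ball. Bulteau and Vial [4] restricted the minimization of the model to a curve in that ball. Nocedal and Yuan [13] proposed to back track along a rejected step instead of solving a new subproblem. Grippo, Lampariello and Lucidi [10] compared the new function value with the maximum $F_k$ of several recent values, and Deng, Xiao and Zhou [7] brought this idea to trust regions.

Zhu [15] combined the three techniques and stated three theorems on the resulting algorithm. Writing $g^k=\nabla f(x_k)$, their conclusions are $\liminf\|g^k\|=0$ (Theorem 4.2), $\lim\|g^k\|=0$ (Theorem 5.1), and superlinear convergence (Theorem 5.2).

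Two arguments carry the global part of that analysis. The first is the induction of [10], which passes limits backwards from the indices where $F_k$ is attained in order to prove $F_k-f(x_k)\to0$. The second passes from $\liminf$ to $\lim$ by following the iterates between two interlaced subsequences, where both acceptance tests must be examined again. The analysis of related trust region methods in [2] has the same two stages. The simplified line search theory of [9, Corollary 3.2] takes the limit $F_k-f(x_k)\to0$ from earlier work, and the induction is still used in [11, Lemma 3.7]. For line search methods, Dai [6] obtained $g^k\to0$ by a shorter argument on blocks of iterations. It needs directions with $-(g^k)^T\delta_k\ge c\|g^k\|^2$, which the trust region subproblem does not provide when the radius is small.

The purpose of this paper is to prove Zhu's theorems without either argument. When the trial steps are $O(\|g^k\|)$, the iterates turn out to satisfy
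$$f(x_{k+1})\le\theta f(x_k)+(1-\theta)F_k$$
for a fixed $\theta\in(0,1)$. A telescoping sum then shows that the first order decreases are summable over all iterations. These decreases dominate the increments of $\|g^k\|^2$, so $\|g^k\|$ converges.

We keep the numbering of the theorems in [15]. For $f$ twice continuously differentiable and bounded below, we prove the following.

- **Theorem 4.2.** If the model matrices are bounded and the Hessian is bounded on the initial level set (Assumption A1), then $\liminf\|g^k\|=0$.
- **Theorem 5.1.** If also the trial steps are $O(\|g^k\|)$ (Assumption A2), then $g^k\to0$. The Dennis–Moré condition (Assumption A3), required in [15], is not used.
- **Theorem 5.2.** If A1–A3 hold and the iterates are bounded, they converge superlinearly to a stationary point. Positive definiteness, required in [15], is not used. The statement in [15] tacitly presupposes the limit $x^*$. Boundedness is necessary for the conclusion, and Remark 3 shows that it cannot be omitted.

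Several ingredients come from earlier work. The lower bound on the radius is standard [5], and the block estimate (3.5) is that of [6]. A convex combination of $f(x_k)$ and $F_k$ was built into the acceptance rule by Ahookhosh and Amini [1]. Ulbrich [14] used convex weights bounded away from zero to accumulate decreases in a nonmonotone method. Here the combination is deduced from the unchanged maximum rule, by means of a bound on the increase of $f$; such a bound is used for another purpose in [11, Lemma 3.9]. Summing the increments of $\|g^k\|^2$ is a device from the analysis of stochastic gradient methods, see [3, Section 4.3]. The local argument follows Dennis and Moré [8]. All proofs are given in full, and none relies on a result from these papers.

Section 2 treats both paths in a single lemma, and Section 3 states the algorithm. Weak global convergence is proved in Section 4. Section 5 contains strong global convergence and the rate.

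## 2. Curvilinear Paths

In this section we fix an iteration and omit its index. Let $g\ne0$ be the gradient, $B$ the symmetric model matrix, and
$$\psi(\delta)=g^T\delta+\tfrac12\delta^TB\delta .$$
All norms are 2-norms. Let $\phi_1\le\dots\le\phi_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $u^1,\dots,u^n$, and put $g_i=g^Tu^i$. Each path begins with an arc
$$\Gamma(t)=-\sum_{i=1}^n w_i(t)\,g_iu^i,\qquad 0\le t<\bar t .$$

### 2.1. Optimal path

Here
$$w_i(t)=\frac{t}{1+\phi_it},$$
with $\bar t=-1/\phi_1$ if $\phi_1<0$ and $\bar t=\infty$ otherwise. Note that $1-\phi_iw_i=(1+\phi_it)^{-1}$.

### 2.2. Modified gradient path

Here
$$w_i(t)=\int_0^te^{-\phi_is}\,ds,$$
with $\bar t=\infty$. Note that $1-\phi_iw_i=e^{-\phi_it}$.

### 2.3. Properties of the curvilinear paths

In both cases
$$w_i(0)=0,\qquad w_i'>0,\qquad 1-\phi_iw_i>0. \tag{2.1}$$
An unbounded arc is the whole path. A bounded arc has a limit $\bar\Gamma$ as $t\uparrow\bar t$, and this point belongs to the path. If the arc is bounded and $\phi_1<0$, the path continues along the ray $\bar\Gamma+su^1$, $s\ge0$. Since $\phi_1<0$ implies $w_1\to\infty$, the ray occurs only when $g_1=0$. Up to parametrization, these are the paths of [15, Section 2], including the hard case.

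For a radius $\Delta>0$, the trial step solves
$$(S)\qquad \min\ \psi(\delta)\quad\text{subject to}\quad\|\delta\|\le\Delta,\quad\delta\text{ on the path}.$$
The feasible set is compact, so a solution exists.

**Lemma 2.1.** *Let $g\ne0$ and $\|B\|\le L$ with $L>0$. For either path, the solution $\delta$ of $(S)$ satisfies*
$$-g^T\delta\ge\tfrac14\|g\|\min\{\Delta,\|g\|/L\}, \tag{2.2}$$
$$\delta^TB\delta\le-g^T\delta, \tag{2.3}$$
$$B\delta=-g\quad\text{if }\|\delta\|<\Delta. \tag{2.4}$$

*Proof.* By (2.1), on the arc the quantity $-g^T\Gamma=\sum w_ig_i^2$ increases, and
$$\Gamma^TB\Gamma=\sum\phi_iw_i^2g_i^2\le-g^T\Gamma,\qquad \frac{d}{dt}\psi(\Gamma)=-\sum(1-\phi_iw_i)\,w_i'\,g_i^2<0 .$$
If there is a ray, $u^1$ is orthogonal to $g$ and $\bar\Gamma$. So along the ray the linear term of $\psi$ is constant, and the quadratic term changes by $\frac12\phi_1s^2$, where $\phi_1<0$. Hence, along the whole path, (2.3) holds, the linear term never increases, and $\psi$ strictly decreases. In particular, $\delta$ is the last feasible point of the path.

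Put $t=\frac12\min\{\Delta/\|g\|,1/L\}$. Since $|\phi_i|t\le\frac12$, we have $t<\bar t$, and both formulas give $t/2\le w_i(t)\le2t$. Thus $\|\Gamma(t)\|\le2t\|g\|\le\Delta$, and
$$-g^T\delta\ge-g^T\Gamma(t)\ge\tfrac12t\|g\|^2 ,$$
which is (2.2).

If $\|\delta\|<\Delta$, the path ends at $\delta$. So $\delta=\bar\Gamma$, $\phi_1\ge0$ and $\bar t=\infty$. For $\phi_i>0$ we have $w_i\to1/\phi_i$. For $\phi_i=0$ we have $w_i\to\infty$, and hence $g_i=0$. This gives (2.4). ∎

## 3. Algorithm

We recall the algorithm of [15], writing $f_k=f(x_k)$ and $F_k$ for the value denoted there by $f(x_{l(k)})$.

**Initialization step**

The data are $\beta\in(0,\frac12)$, $\omega\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$, an integer $M\ge0$, radii $0<\Delta_0\le\Delta_{\max}$, and a point $x_0$.

**Main step** (for $k=0,1,2,\dots$)

1. Compute $g^k$ and $F_k=\max\{f_j:\max(0,k-M)\le j\le k\}$, and choose a symmetric matrix $B_k$.

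2. Let $\psi_k$ be the model given by $g^k$ and $B_k$. Let $\delta_k$ solve $(S)$ for this model, the radius $\Delta_k$, and either path.

3. Let $\lambda_k$ be the first $\lambda$ among $1,\omega,\omega^2,\dots$ for which
$$f(x_k+\lambda\delta_k)\le F_k+\beta\lambda(g^k)^T\delta_k. \tag{3.1}$$
Put $h_k=\lambda_k\delta_k$ and $x_{k+1}=x_k+h_k$.

4. With $\mathrm{Pred}(h)=-\psi_k(h)$ and $\widehat\rho_k=(F_k-f_{k+1})/\mathrm{Pred}(h_k)$, choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k], & \widehat\rho_k\le\eta_1,\\ (\gamma_2\Delta_k,\Delta_k], & \eta_1<\widehat\rho_k<\eta_2,\\ (\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}], & \widehat\rho_k\ge\eta_2.\end{cases}$$
In the last case, a radius already equal to $\Delta_{\max}$ is kept.

As usual in an asymptotic analysis, we omit the stopping tests and suppose that $g^k\ne0$ for all $k$.

**Remark 1.** The algorithm is well defined. By (2.2), $\delta_k$ is a descent direction, and $F_k\ge f_k$, so step 3 terminates. By (2.3),
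$$\mathrm{Pred}(\lambda\delta_k)\ge-\tfrac12\lambda(g^k)^T\delta_k>0\qquad(0<\lambda\le1). \tag{3.2}$$

**Remark 2.** Put $d_k=-(g^k)^Th_k>0$. Then (3.1) gives
$$f_{k+1}\le F_k-\beta d_k. \tag{3.3}$$
Hence $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$, and so $f_k\le F_k\le f_0$. Since
$$F_{k+M+1}=\max\{f_{k+1},\dots,f_{k+M+1}\}, \tag{3.4}$$
it also follows that
$$F_{k+M+1}\le F_k-\beta\min_{k\le j\le k+M}d_j. \tag{3.5}$$

## 4. Convergence Analysis

In this section and the next, $f$ is twice continuously differentiable and bounded below, and $\{x_k\}$ is generated by the algorithm. By Remark 2, the iterates lie in $\mathcal L=\{x:f(x)\le f_0\}$.

**Assumption A1.** There is $L>0$ such that $\|B_k\|\le L$ for all $k$ and $\|\nabla^2f(x)\|\le L$ for all $x\in\mathcal L$.

The set $\mathcal L$ need not be bounded or convex. Part (a) of the next lemma says when Taylor's bound is nevertheless available. Part (b) says that a short step passes both tests of the algorithm.

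**Lemma 4.1.** *Suppose that A1 holds. For $0<\lambda\le1$ put $h=\lambda\delta_k$, $d=-(g^k)^Th$ and $Q=f_k-d+\frac L2\|h\|^2$.*

*(a) If $Q\le f_0$, then the segment $[x_k,x_k+h]$ lies in $\mathcal L$, and $f(x_k+h)\le Q$.*

*(b) If $L\|h\|^2\le(1-\eta_2)d$, then (3.1) holds, and $F_k-f(x_k+h)\ge\eta_2\,\mathrm{Pred}(h)$.*

*Proof.* (a) The strictly convex function $q(t)=f_k-td+\frac L2t^2\|h\|^2$ is at most $f_0$ at $0$ and at $1$, so $q<f_0$ on $(0,1)$. Take the largest $t\in[0,1]$ with $[x_k,x_k+th]\subset\mathcal L$. It is positive because $d>0$. Taylor's theorem gives $f(x_k+th)\le q(t)$. If $t<1$, this value is below $f_0$ and $t$ could be increased. Hence $t=1$.

(b) Put $\sigma=1-\eta_2$. Then $Q\le f_k-(1-\sigma/2)d\le f_0$, so (a) gives
$$F_k-f(x_k+h)\ge(1-\sigma/2)d\ge\beta d .$$
Also $\mathrm{Pred}(h)\le d+\frac L2\|h\|^2\le(1+\sigma/2)d$, and $\eta_2(1+\sigma/2)\le1-\sigma/2$. ∎

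**Theorem 4.2.** *If A1 holds, then $\liminf_{k\to\infty}\|g^k\|=0$.*

*Proof.* Otherwise there is $\epsilon>0$ with $\|g^k\|\ge\epsilon$ for all $k$. By (2.2),
$$-(g^k)^T\delta_k\ge c\Delta_k,\qquad c=\frac\epsilon4\min\Big\{1,\frac{\epsilon}{L\Delta_{\max}}\Big\}.$$
Put $r=(1-\eta_2)c/L$. Lemma 4.1(b) applies whenever $\lambda\Delta_k\le r$, because then $L\|h\|^2\le Lr\lambda\Delta_k\le(1-\eta_2)d$.

So if $\Delta_k\le r$, then $\lambda_k=1$ and $\Delta_{k+1}\ge\Delta_k$. If $\Delta_k>r$, then $\Delta_{k+1}>\gamma_1r$. Hence $\Delta_k\ge\min\{\Delta_0,\gamma_1r\}$ for all $k$. Moreover, if $\lambda_k<1$, then $\lambda_k/\omega$ was rejected, so $\lambda_k\Delta_k>\omega r$. Thus for every $k$,
$$d_k\ge c\lambda_k\Delta_k\ge c\min\{\Delta_0,\gamma_1r,\omega r\}>0 .$$
By (3.5), $F_k\to-\infty$. This is impossible, since $f$ is bounded below. ∎

## 5. Further Convergence Properties

Assumption A1 stays in force. It does so in [15, Section 5] as well, where the proofs use both its constants and Theorem 4.2. The two additional assumptions of [15] are the following.

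**Assumption A2.** There is $\tau>0$ such that $\|\delta_k\|\le\tau\|g^k\|$ for all $k$.

**Assumption A3.** $\|(B_k-\nabla^2f(x_k))\delta_k\|=o(\|\delta_k\|)$ as $k\to\infty$.

**Theorem 5.1.** *If A1 and A2 hold, then $\sum_kd_k<\infty$ and $\lim_{k\to\infty}\|g^k\|=0$.*

*Proof.* Put $\kappa=\frac14\min\{1,1/(L\tau)\}$. From (2.2), $\|\delta_k\|\le\Delta_k$ and A2, every $h=\lambda\delta_k$ with $0<\lambda\le1$ satisfies
$$-(g^k)^Th\ge\kappa\|g^k\|\,\|h\|\ge\frac\kappa\tau\|h\|^2. \tag{5.1}$$

Let $Q_k$ be the number $Q$ of Lemma 4.1 for $h=h_k$. Then $f_{k+1}\le Q_k$. This follows from part (a) if $Q_k\le f_0$, and from $f_{k+1}\le f_0$ otherwise. With $C=L\tau/(2\kappa)$, (5.1) therefore gives
$$f_{k+1}\le Q_k\le f_k+Cd_k. \tag{5.2}$$
Multiply (5.2) by $\theta=\beta/(\beta+C)$ and (3.3) by $1-\theta$, and add. The terms in $d_k$ cancel, leaving
$$f_{k+1}\le\theta f_k+(1-\theta)F_k. \tag{5.3}$$

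For $j>k$ we have $F_j\le F_k$, so (5.3) at the index $j$ gives $F_k-f_{j+1}\ge\theta(F_k-f_j)$. Starting from (3.3), we get $F_k-f_{k+1+i}\ge\theta^i\beta d_k$ for all $i\ge0$. By (3.4),
$$\theta^M\beta\,d_k\le F_k-F_{k+M+1}.$$
The right side telescopes, and $\theta^M\beta\sum_kd_k\le(M+1)(f_0-\inf f)<\infty$.

By (3.5), $f_k\le F_{M+1}<f_0$ for $k>M$. Since $d_k\to0$, (5.2) shows that $Q_k\le f_0$ for large $k$. Then $[x_k,x_{k+1}]\subset\mathcal L$ by Lemma 4.1(a), so $\|g^{k+1}-g^k\|\le L\|h_k\|$. By (5.1),
$$\Big|\,\|g^{k+1}\|^2-\|g^k\|^2\Big|\le2L\|g^k\|\,\|h_k\|+L^2\|h_k\|^2\le\frac{2L+L^2\tau}{\kappa}\,d_k. \tag{5.4}$$
Hence $\|g^k\|^2$ converges. Its limit is zero by Theorem 4.2. ∎

We turn to the rate of convergence.

**Theorem 5.2.** *If A1, A2 and A3 hold and $\{x_k\}$ is bounded, then $\{x_k\}$ converges to a stationary point $x^*$ of $f$, and*
$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0 .$$

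*Proof.* By Theorem 5.1 and A2, $\delta_k\to0$. The Hessian is uniformly continuous on bounded sets, so Taylor's theorem and A3 give
$$f_k-f(x_k+\delta_k)=\mathrm{Pred}(\delta_k)+o(\|\delta_k\|^2), \tag{5.5}$$
$$\nabla f(x_k+\delta_k)=g^k+B_k\delta_k+o(\|\delta_k\|). \tag{5.6}$$
By (3.2) and (5.1),
$$\mathrm{Pred}(\delta_k)\ge-\tfrac12(g^k)^T\delta_k\ge\frac{\kappa}{2\tau}\|\delta_k\|^2 .$$
So by (5.5) the ratio $(f_k-f(x_k+\delta_k))/\mathrm{Pred}(\delta_k)$ tends to $1$, and it eventually exceeds $\max\{2\beta,\eta_2\}$. Since $F_k\ge f_k$, from then on $\lambda_k=1$ and $\Delta_{k+1}\ge\Delta_k$.

As $\delta_k\to0$, it follows that $\|\delta_k\|<\Delta_k$ for large $k$, and so $B_k\delta_k=-g^k$ by (2.4). Now A2 and (5.6) give
$$\|\delta_{k+1}\|\le\tau\|g^{k+1}\|=o(\|\delta_k\|).$$
Thus each step is eventually at most half as long as the one before, and $x_k$ converges to a point $x^*$. This point is stationary by Theorem 5.1. For large $k$,
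$$\|x_{k+1}-x^*\|\le\sum_{j>k}\|\delta_j\|\le2\|\delta_{k+1}\|=o(\|\delta_k\|),$$
while $\|x_k-x^*\|\ge\|\delta_k\|-\|x_{k+1}-x^*\|=(1-o(1))\|\delta_k\|$. ∎

**Remark 3.** Theorem 5.2 of [15] does not say what $x^*$ is. If it denotes the limit of the iterates, or if $\mathcal L$ is bounded, our boundedness hypothesis holds. The hypothesis also holds if $x^*$ is an accumulation point and an isolated stationary point, for example one with a nonsingular Hessian. The argument is standard (cf. [12]): since $g^k\to0$, a small closed annulus around $x^*$ contains only finitely many iterates, and since $h_k\to0$, late steps cannot jump across it.

With no hypothesis of this kind the statement is false, even for positive definite $B_k$. Let $n=1$, $a_k=1/(k+1)$, $x_0=0$ and $x_{k+1}=x_k+a_k$. Put $f(x)=x^2/2-x$ for $x\le0$, and extend $f$ as a $C^2$ function by
$$f''(x_k+sa_k)=1-6(1-a_{k+1})\,s(1-s),\qquad0\le s\le1 .$$
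Then $|f''|\le1$ and $f''(x_k)=1$. Integration, using $a_ka_{k+1}=a_k-a_{k+1}$, gives
$$f'(x_k)=-a_k,\qquad f_k-f_{k+1}=a_k^2\big(1-\tfrac12a_{k+1}\big)\ge\tfrac12a_k^2 .$$
The function $f$ is bounded below, because $|f'|\le2a_k$ on $[x_k,x_{k+1}]$ and $\sum a_k^2<\infty$. Take $B_k=1$ and $\Delta_0=1$. By induction, $\Delta_k\ge1$, $\delta_k=a_k$, $\lambda_k=1$ and $\widehat\rho_k\ge1$, so the algorithm generates exactly these $x_k$. Assumptions A1–A3 hold with $L=\tau=1$, but $x_k\to\infty$.
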